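# On the exact information leakage of relaxed differential privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy limits what a mechanism reveals about one individual, and thereby also what it reveals about the whole database. Alvim, Andrés, Chatzikokolakis, Degano and Palamidessi found the largest min-entropy leakage compatible with pure $\epsilon$-differential privacy on distance-regular and vertex-transitive graphs. Many mechanisms, however, satisfy only a relaxation of that definition.

In this paper we determine the leakage that these relaxations allow. For $(\epsilon,\delta)$-differential privacy we give an exact closed form on both classes of graphs. For an arbitrary family of $(\epsilon,\delta)$ guarantees, and hence for every $f$-differential privacy guarantee, we give the exact leakage and an optimal mechanism on every distance-regular graph. For databases of $u$ individuals, we show that the largest probability of guessing the entire database under Rényi privacy of order $\alpha$ is asymptotic to an explicit constant times $u^{1-\alpha}$. Under Gaussian and concentrated privacy we determine this probability up to a constant factor. The min-entropy that is guaranteed to remain is then of order $\ln^2u$, whereas under pure privacy it is linear in $u$.

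**Keywords:** Differential privacy, information flow, min-entropy leakage, distance-regular graphs, optimal mechanisms.

## 1 Introduction

The curator of a statistical database wants to publish aggregate facts without exposing the records behind them. Differential privacy asks that two databases differing in one record produce similar distributions of answers. Quantitative information flow asks how much the answer helps an adversary to guess the secret.

Alvim et al. [1] connected the two requirements. Suppose that the adjacency graph on secrets is distance-regular or vertex-transitive, with $n_d$ vertices at distance $d$ from each vertex. Their main theorem says that, under $\epsilon$-differential privacy, a uniformly distributed secret can be guessed with probability at most

$$\gamma_\epsilon=\Big(\sum_d n_de^{-\epsilon d}\Big)^{-1},\tag{1}$$

and that this value is attained. This gives a tight bound on min-entropy leakage, valid for all priors.

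**Relaxed guarantees.** The proof of (1) chains ratios of probabilities along shortest paths. Under approximate, Gaussian, Rényi or concentrated privacy these ratios need not be bounded. In particular, (1) says nothing about mechanisms that add Gaussian noise.

The closest result for relaxed guarantees comes from privacy auditing. Mahloujifar, Melis and Chaudhuri [15] give a numerical recursion that bounds from above the probability of guessing many records of a database under $f$-differential privacy.

**Contributions.** We address three questions.

1. What is the exact analogue of (1) under a relaxed guarantee?
2. Which mechanism attains it?
3. How does it behave as the database grows?

Our answers are the following.

- Under $(\epsilon,\delta)$-privacy the exact value is $\delta+(1-\delta)\gamma_\epsilon$ on every graph covered by [1]. The proof uses no symmetrization and applies to other graphs and priors too (Theorem 5).
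- Under any family of $(\epsilon,\delta)$ guarantees, we find the exact value and an optimal mechanism on every distance-regular graph (Theorem 9). On databases the upper bound is the recursion of [15] for the event that all guesses are correct, so our mechanism shows that this recursion is optimal.
- On databases we obtain the exact asymptotics under Rényi privacy (Theorem 12), and the leakage up to an additive constant under Gaussian and concentrated privacy (Theorem 13).
- Under $(\epsilon,\delta)$-privacy on distance-regular graphs, we find the optimal utility when every answer within a given distance of the truth is acceptable (Theorem 15).

Sections 2 and 3 fix the definitions and the model. Section 4 contains the results on graphs, which we apply to leakage in Section 5 and to utility in Section 6. Section 7 compares them with earlier work, and Section 8 concludes. Proofs are in Appendix A.

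## 2 Preliminaries

All logarithms are natural, and $a_+=\max\{a,0\}$.

### 2.1 Channels and min-entropy leakage

A *channel* on a set $\mathcal X$ of $n\ge2$ secrets is a finite stochastic matrix $M$ with rows indexed by $\mathcal X$. For a set $S$ of outputs we write $M_x(S)=\sum_{z\in S}M_{x,z}$.

The *posterior vulnerability* under a prior $\pi$ is $V_\pi(M)=\sum_z\max_x\pi_xM_{x,z}$, and the *min-entropy leakage* is $\ln(V_\pi(M)/\max_x\pi_x)$. We write $V(M)$ when $\pi$ is uniform. The leakage of a channel is largest at the uniform prior [4], where it equals $\ln(nV(M))$.

### 2.2 Differential privacy and its relaxations

Let $(\mathcal X,\sim)$ be a connected graph. A channel is *$(\epsilon,\delta)$-private* if $M_x(S)\le e^\epsilon M_{x'}(S)+\delta$ for all $x\sim x'$ and all $S$. Equivalently, $\sum_z(M_{x,z}-e^\epsilon M_{x',z})_+\le\delta$ for all $x\sim x'$. Pure privacy is the case $\delta=0$.

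**Definition 1.** Let $P\subseteq[0,\infty)\times[0,1]$ be nonempty. A channel is *$P$-private* if it is $(\epsilon,\delta)$-private for every $(\epsilon,\delta)\in P$. The *curve* of $P$ is

$$h(a)=\sup_{(\epsilon,\delta)\in P}e^{-\epsilon}(a-\delta)_+\qquad(a\ge0).$$

The curve is convex, nondecreasing and 1-Lipschitz, with $h(0)=0$.

Dong, Roth and Su [8] show that every $f$-differential privacy guarantee is equivalent to $P$-privacy for some $P$. In particular, *$\mu$-Gaussian privacy* corresponds to the pairs $(\epsilon,\delta_\mu(\epsilon))$ for $\epsilon\ge0$, where

$$\delta_\mu(\epsilon)=\mathbb E\,(1-e^{\epsilon-L})_+,\qquad L\sim\mathcal N(\mu^2/2,\mu^2).\tag{2}$$

**Definition 2 ([16, 6]).** For $\alpha>1$, a channel is *$(\alpha,\rho)$-Rényi private* if

$$\sum_zM_{x,z}^\alpha M_{x',z}^{1-\alpha}\le e^{(\alpha-1)\rho}\qquad\text{for all }x\sim x'.$$

It satisfies *$\rho$-concentrated privacy* ($\rho$-zCDP) if it is $(\alpha,\alpha\rho)$-Rényi private for all $\alpha>1$.

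Here $a^\alpha b^{1-\alpha}$ is $0$ if $a=0$, and $\infty$ if $a>0=b$. This function is convex and positively homogeneous, hence subadditive. We use the fact that $\mu$-Gaussian privacy implies $(\mu^2/2)$-concentrated privacy [8].

### 2.3 Graph theory

Let $d(\cdot,\cdot)$ be the graph distance and $D$ the diameter. A graph is *vertex-transitive* if its automorphisms act transitively on its vertices. It is *distance-regular* if, whenever $d(x,z)=d$, the vertex $x$ has exactly $b_d$ neighbors at distance $d+1$ from $z$ and $c_d$ neighbors at distance $d-1$ from $z$. In both cases the number $n_d$ of vertices at distance $d$ from $x$ does not depend on $x$.

For a distance-regular graph of degree $k=b_0$ we use the following standard facts [5, §4.1]:

- $b_0\ge\dots\ge b_{D-1}>0$ and $1=c_1\le\dots\le c_D$;
- $n_db_d=n_{d+1}c_{d+1}$;
- the number $m_d$ of vertices $z$ with $d(x,z)=d$ and $d(x',z)=d+1$ is the same for all $x\sim x'$.

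Counting the triples $(x,x',z)$ in the last item gives

$$m_d=\frac{n_db_d}{k}=\frac{n_{d+1}c_{d+1}}{k}\qquad(0\le d<D).\tag{3}$$

In particular $m_0=1$ and $m_d\le n_d$.

## 3 A model of leakage and utility

We use the model of [1]. A database assigns one of $v\ge2$ values to each of $u$ individuals, and two databases are adjacent if they differ for exactly one individual. The resulting Hamming graph is distance-regular, with

$$k=(v-1)u,\qquad c_d=d,\qquad n_d=\binom ud(v-1)^d,\qquad m_d=\binom{u-1}d(v-1)^d.$$

An *oblivious* mechanism evaluates a query and passes the true answer through a noise channel. Call two distinct true answers adjacent if they arise from adjacent databases. The mechanism and the noise channel have the same rows, so one satisfies a guarantee of Section 2.2 exactly when the other does.

Given a graph and a guarantee, let $V^*$ be the supremum of $V(M)$ over all channels satisfying the guarantee. On the graph of databases, $\ln(nV^*)$ is the largest leakage over all mechanisms and priors. On the graph of answers, $V^*$ is the largest probability of recovering a uniformly distributed true answer.

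**Remark 3.** Replacing each output by the adversary's best guess merges columns. By subadditivity this preserves all our guarantees. We may therefore take the outputs to be the vertices and maximize $\sum_x\pi_xM_{x,x}$. We call such channels *square*.

## 4 Relating relaxed differential privacy and information flow

### 4.1 The bound for a single pair $(\epsilon,\delta)$

Chaining the privacy inequality separately for each output would charge $\delta$ many times on the same edge. We instead apply it once on each edge of a shortest-path tree, to the set of all outputs below that edge.

**Lemma 4.** *Let $M$ be a square $(\epsilon,\delta)$-private channel on any connected graph. For every vertex $y$,*

$$\sum_xe^{-\epsilon d(x,y)}(M_{x,x}-\delta)\le1-\delta.$$

**Theorem 5.** *Suppose that there are weights $\nu_z\ge0$ with $\sum_z\nu_ze^{-\epsilon d(x,z)}=1$ for every $x$. Under $(\epsilon,\delta)$-privacy,*

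$$V^*=\delta+(1-\delta)\frac1n\sum_z\nu_z,$$

*and this value is attained by*

$$M_{x,z}=\delta\,\mathbf 1[x=z]+(1-\delta)\,\nu_ze^{-\epsilon d(x,z)}.$$

*The same channel is optimal for every prior of the form $\pi_x=\sum_y\sigma_ye^{-\epsilon d(x,y)}$ with all $\sigma_y\ge0$, for which its posterior vulnerability is $\delta+(1-\delta)\sum_y\sigma_y$.*

*In particular, on every distance-regular or vertex-transitive graph,*

$$V^*=\delta+(1-\delta)\gamma_\epsilon.$$

Setting $\delta=0$ recovers (1). For a general family $P$, the theorem determines the remaining min-entropy $-\ln V^*$ within a factor of two, apart from an additive $\ln2$.

**Corollary 6.** *On a distance-regular or vertex-transitive graph, let $\kappa=\inf_{(\epsilon,\delta)\in P}\max\{\delta,\gamma_\epsilon\}$. Under $P$-privacy, $\kappa^2\le V^*\le2\kappa$.*

To obtain the exact value we must use all the pairs in $P$ together.

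### 4.2 The reduction to distance profiles

For the rest of this section the graph is distance-regular. The *profile* of a square channel $M$ is the sequence

$$p_d=\frac1{n\,n_d}\sum_{x,z:\,d(x,z)=d}M_{x,z}\qquad(0\le d\le D).$$

This is the average used in [1]. It satisfies $\sum_dn_dp_d=1$ and $p_0=\frac1n\sum_xM_{x,x}$. The next two lemmas pass from channels to profiles and back.

**Lemma 7.** *Let $\varphi:[0,\infty)^2\to[0,\infty]$ be convex and positively homogeneous. If $\sum_z\varphi(M_{x,z},M_{x',z})\le Q$ for all $x\sim x'$, then $\sum_{d<D}m_d\,\varphi(p_d,p_{d+1})\le Q$.*

**Lemma 8.** *Let $q_0\ge\dots\ge q_D\ge0$ satisfy $|q|:=\sum_dn_dq_d\le1$, and put*

$$M^q_{x,z}=q_{d(x,z)}+\frac{1-|q|}n.$$

*Then $M^q$ is a channel with $V(M^q)\ge q_0$. For all $x\sim x'$, $\epsilon\ge0$ and $\alpha>1$,*

$$\sum_z(M^q_{x,z}-e^\epsilon M^q_{x',z})_+\le\sum_{d<D}m_d(q_d-e^\epsilon q_{d+1})_+,\tag{4}$$

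$$\sum_z(M^q_{x,z})^\alpha(M^q_{x',z})^{1-\alpha}\le1+\sum_{d<D:\,q_d>q_{d+1}}m_d\,q_d^\alpha q_{d+1}^{1-\alpha}.\tag{5}$$

### 4.3 The exact bound for an arbitrary family

Let $h$ be the curve of $P$. Given $t\ge0$, set $q_0=t$ and $A_{-1}=0$, and for $d=0,\dots,D-1$ define

$$A_d=A_{d-1}+m_dq_d,\qquad q_{d+1}=\frac{h(A_d)-h(A_{d-1})}{m_d}.\tag{6}$$

Write $q_d(t)$ for these numbers, and let $N(t)=\sum_dn_dq_d(t)$.

**Theorem 9.** *On every distance-regular graph and for every $P$, the function $N$ is continuous and strictly increasing, and $N(t)=1$ has a unique solution $t^*\in(0,1]$. Under $P$-privacy,*

$$V^*=t^*,$$

*and this value is attained by the channel $M_{x,z}=q_{d(x,z)}(t^*)$.*

The recursion makes only $D$ constraints tight, although $P$ may impose infinitely many. Convexity of $h$ orders the likelihood ratios of the resulting channel, and this ordering implies all the other constraints.

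Unlike (1), the answer is not determined by the numbers $n_d$ alone.

**Example 10.** Take as vertices the two-element subsets of a seven-element set. In the Johnson graph two subsets are adjacent if they share one element, and in the Kneser graph if they are disjoint. Both graphs are distance-regular and vertex-transitive, with $(n_0,n_1,n_2)=(1,10,10)$. They have $m_1=4$ and $m_1=6$, respectively.

Let $P=\{(\ln4,0),(0,1/5)\}$, so that $h(a)=\max\{a/4,\,a-1/5\}$. The optimal profiles are

$$\Big(\frac4{21},\frac1{21},\frac1{30}\Big)\qquad\text{and}\qquad\Big(\frac{16}{87},\frac4{87},\frac{31}{870}\Big).$$

Hence $V^*$ is $4/21$ on the first graph and $16/87$ on the second. Using the two guarantees separately gives only the bounds $8/33$ and $5/21$.

## 5 Application to leakage

We now specialize to databases, where the largest leakage is $u\ln v+\ln V^*$. In asymptotic statements $u\to\infty$, while $v$ and the privacy parameters are fixed.

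### 5.1 Approximate privacy

Substituting the numbers $n_d$ in Theorem 5 gives the following.

**Corollary 11.** *The largest min-entropy leakage of an $(\epsilon,\delta)$-private mechanism on databases is exactly*

$$\ln\left(\delta v^u+(1-\delta)\Big(\frac{ve^\epsilon}{v-1+e^\epsilon}\Big)^u\right).$$

### 5.2 Rényi privacy

For $\alpha>1$ put $\theta=1-1/\alpha$ and

$$C_\alpha=\frac{\theta^{\alpha-1}}\alpha\prod_{j\ge1}j^{\theta^j}.$$

**Theorem 12.** *Fix $\alpha>1$ and $\rho>0$. Under $(\alpha,\rho)$-Rényi privacy on databases,*

$$V^*=(1+o(1))\,C_\alpha\,\frac{e^{(\alpha-1)\rho}-1}{((v-1)u)^{\alpha-1}}.$$

A Rényi-private mechanism can therefore leak all but $(\alpha-1)\ln u+O(1)$ of the $u\ln v$ nats in the database. For $\alpha=2$, the product in $C_2$ is Somos's constant $1.6616\ldots$, so $C_2=0.4154\ldots$.

### 5.3 Gaussian and concentrated privacy

Let $\gamma_{\rm Eu}=0.5772\ldots$ be Euler's constant.

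**Theorem 13.** *Fix $\mu>0$, and let $s>0$ solve $se^{\mu^2s}=(v-1)u$. Under $\mu$-Gaussian privacy on databases, and also under $(\mu^2/2)$-concentrated privacy,*

$$-\ln V^*=\frac{\mu^2s^2}2+\Big(\gamma_{\rm Eu}-\frac{\mu^2}2\Big)s+\frac12\ln s+O(1).$$

*In particular, the largest leakage is $u\ln v-(1+o(1))\dfrac{\ln^2u}{2\mu^2}$.*

Concentrated privacy is the weaker requirement, yet it allows only a bounded amount of extra leakage.

**Remark 14.** A natural candidate for the worst mechanism draws $\epsilon$ independently of the database, announces it, and runs the mechanism that attains (1). Under either guarantee of Theorem 13, the vulnerability of any such mechanism is at most $u^{-(1-\gamma_{\rm Eu})/\mu^2+o(1)}\,V^*$. These mechanisms thus miss the optimum by a polynomial factor.

## 6 Application to utility

Applied to the graph of true answers, Theorems 5 and 9 give noise channels of maximal utility for the identity gain function. Theorem 5 also covers counting queries, whose answer graph is a path. There one takes $\nu_z=1/(1+e^{-\epsilon})$ at the two ends and $\nu_z=(1-e^{-\epsilon})/(1+e^{-\epsilon})$ elsewhere.

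Profiles also handle an analyst who accepts any guess within distance $r$ of the truth. On a distance-regular graph, put

$$W_j=\sum_{d\le j}n_de^{-\epsilon d}\quad(0\le j\le D),\qquad\delta_j=\frac{m_je^{-\epsilon j}}{W_j}\quad(0\le j<D).$$

**Theorem 15.** *Let the true answer be uniform on a distance-regular graph. Let $0\le r<D$ and $\beta=W_r/W_D$. Over all $(\epsilon,\delta)$-private noise channels and all guessing rules, the largest probability of a guess within distance $r$ of the true answer is*

$$\min\Big\{1,\ \beta+(1-\beta)\frac\delta{\delta_r}\Big\}.$$

An optimal channel mixes the channel $\gamma_\epsilon e^{-\epsilon d(x,z)}$ with its renormalized truncation at radius $r$.

## 7 Related work

Barthe and Köpf [3] first related pure differential privacy to min-entropy leakage about the whole database, and Alvim et al. [1] obtained the tight bound. Lemma 7 adapts the averaging of [1]. ElSalamouny, Chatzikokolakis and Palamidessi [10] introduced regular priors and tight-constraints mechanisms. The hypotheses of Theorem 5, and its case $\delta=0$, are theirs. Edwards et al. [9] bound leakage on the general graphs that arise in Blowfish privacy. All of these bounds concern pure privacy.

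For approximate privacy, De [7] showed that Shannon leakage can be nearly maximal when records are correlated. Holohan, Leith and Mason [13] bound the expected error on categorical data, which for one record corresponds to Theorem 5 on a complete graph. Revealing the secret with probability $\delta$ is a standard extremal construction [14], and truncated exponential noise is also well known [11]. Reconstruction of a single record under Rényi and $f$-differential privacy is studied in [2, 12].

Steinke, Nasr and Jagielski [17] bound the number of correctly guessed bits by a binomial tail plus a term proportional to $\delta$, and note that their bound is tight for $\delta=0$. When every record is guessed, Theorem 15 gives the exact value of that additional term. Swanberg et al. [18] allow general product priors. For guessing a uniform database, their Theorem 3.3 gives $\gamma_\epsilon+u\delta$, where Theorem 5 gives $\gamma_\epsilon+(1-\gamma_\epsilon)\delta$.

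The closest work is that of Mahloujifar, Melis and Chaudhuri [15]. On Hamming graphs, their main theorem contains the inequalities (7) below. Their Algorithm 3, run with all records guessed and all guesses correct, is a form of recursion (6). The upper bound of Theorem 9 on databases is therefore due to them. What we add there is the matching mechanism and the extension to all distance-regular graphs. To our knowledge, Theorem 5 for $\delta>0$ on general graphs and the asymptotics of Theorems 12 and 13 are new.

## 8 Conclusion

We have extended the tight leakage bound for pure differential privacy to its main relaxations. The min-entropy that a uniform database is guaranteed to retain is linear in $u$ under pure privacy. It is of order $\ln^2u$ under Gaussian and concentrated privacy, of order $\ln u$ under Rényi privacy, and bounded under $(\epsilon,\delta)$-privacy with fixed $\delta>0$.

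On vertex-transitive graphs that are not distance-regular, our result is exact for a single pair $(\epsilon,\delta)$, but for a general family we have only Corollary 6. An exact formula for that case remains open, as does the constant term in Theorem 13.

## A Proofs

### A.1 Relating relaxed differential privacy and information flow (Section 4)

**Proof of Lemma 4.** Take a breadth-first spanning tree rooted at $y$, so that each vertex $x$ has depth $d(x,y)$. Let $S_x$ consist of $x$ and its descendants, and put $F(x)=M_x(S_x)-\delta$.

If $x'$ is a child of $x$, privacy gives $M_x(S_{x'})\ge e^{-\epsilon}F(x')$. The set $S_x$ is the disjoint union of $\{x\}$ and the sets $S_{x'}$ of its children. Hence

$$F(x)\ge M_{x,x}-\delta+e^{-\epsilon}\sum_{x'\text{ child of }x}F(x').$$

Induction from the leaves gives $F(y)\ge\sum_xe^{-\epsilon d(x,y)}(M_{x,x}-\delta)$. Finally, $S_y=\mathcal X$, so $F(y)=1-\delta$. ∎

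**Proof of Theorem 5.** By Remark 3 we may consider square channels. Multiplying Lemma 4 by $\sigma_y$ and summing over $y$ gives

$$\sum_x\pi_xM_{x,x}\le\delta+(1-\delta)\sum_y\sigma_y.$$

The matrix $E_{x,z}=\nu_ze^{-\epsilon d(x,z)}$ is a channel by hypothesis, and it is $(\epsilon,0)$-private by the triangle inequality. For $x\sim x'$, the channel in the statement therefore satisfies

$$M_x(S)\le\delta+(1-\delta)e^\epsilon E_{x'}(S)\le\delta+e^\epsilon M_{x'}(S).$$

It attains the bound because

$$\sum_x\pi_x\nu_x=\sum_y\sigma_y\sum_x\nu_xe^{-\epsilon d(x,y)}=\sum_y\sigma_y.$$

The uniform prior corresponds to $\sigma=\nu/n$. On a distance-regular or vertex-transitive graph we may take $\nu_z=\gamma_\epsilon$ for all $z$. ∎

**Proof of Corollary 6.** Theorem 5 gives $V^*\le\delta+\gamma_\epsilon$ for each pair in $P$, so $V^*\le2\kappa$.

If $\kappa=1$, every pair has $\delta=1$, and the identity channel is allowed. Otherwise choose $\epsilon^*$ with $\gamma_{\epsilon^*}=\kappa$. This is possible because $\gamma_\epsilon$ increases strictly and continuously from $1/n$ towards $1$. Every pair in $P$ then has $\epsilon\ge\epsilon^*$ or $\delta\ge\kappa$.

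The channel $\kappa\gamma_{\epsilon^*}e^{-\epsilon^*d(x,z)}+(1-\kappa)/n$ is both $(\epsilon^*,0)$-private and $(0,\kappa)$-private, so it is $P$-private. Its diagonal entries are at least $\kappa^2$. ∎

**Proof of Lemma 7.** Let $\mathcal T_d$ be the set of triples $(x,x',z)$ with $x\sim x'$, $d(x,z)=d$ and $d(x',z)=d+1$. Each pair $(x,z)$ at distance $d$ occurs in $b_d$ of them, and each pair $(x',z)$ at distance $d+1$ occurs in $c_{d+1}$ of them. By (3),

$$\sum_{\mathcal T_d}M_{x,z}=nk\,m_dp_d,\qquad\sum_{\mathcal T_d}M_{x',z}=nk\,m_dp_{d+1}.$$

Subadditivity and homogeneity give

$$nk\,m_d\,\varphi(p_d,p_{d+1})\le\sum_{\mathcal T_d}\varphi(M_{x,z},M_{x',z}).$$

Now sum over $d$. The sets $\mathcal T_d$ are disjoint, $\varphi\ge0$, and there are $nk$ ordered adjacent pairs. Hence the right-hand sides total at most $nkQ$. ∎

**Proof of Lemma 8.** Each row sums to $1$, and each diagonal entry is at least $q_0$. Fix $x\sim x'$.

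An output with $M^q_{x,z}\le M^q_{x',z}$ contributes nothing to the left side of (4), and at most $M^q_{x,z}$ to that of (5).

Since $q$ is nonincreasing, every other output has $d(x,z)=d$ and $d(x',z)=d+1$ for some $d$ with $q_d>q_{d+1}$. There are $m_d$ outputs for each such $d$. Each contributes at most $(q_d-e^\epsilon q_{d+1})_+$ to (4). By subadditivity, its contribution to (5) is at most

$$q_d^\alpha q_{d+1}^{1-\alpha}+\frac{1-|q|}n\le q_d^\alpha q_{d+1}^{1-\alpha}+M^q_{x,z}.$$

Summing over $z$ proves both inequalities. ∎

**Proof of Theorem 9.** For a nonnegative sequence $p=(p_0,\dots,p_D)$ and $0\le d<D$, write

$$A_d(p)=\sum_{j\le d}m_jp_j,\qquad B_d(p)=\sum_{j\le d}m_jp_{j+1}.$$

Call $p$ *admissible* if

$$B_d(p)\ge h(A_d(p))\qquad(0\le d<D).\tag{7}$$

Telescoping (6) shows that $q(t)$ satisfies (7) with equality.

*Step 1: comparison.* We claim that if $p$ is admissible and $p_0\ge t$, then

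$$\sum_dn_dp_d\ge N(t)+p_0-t.\tag{8}$$

Put $B_{-1}=0$. By (3),

$$A_d(p)=p_0+\sum_{j<d}\frac{b_{j+1}}{c_{j+1}}\big(B_j(p)-B_{j-1}(p)\big),$$

$$\sum_dn_dp_d=p_0+\sum_{j<D}\frac k{c_{j+1}}\big(B_j(p)-B_{j-1}(p)\big).$$

In both sums the coefficients are positive and nonincreasing in $j$. Summation by parts therefore expresses each sum as a nonnegative combination of the $B_j(p)$ occurring in it, with coefficients that depend only on the graph.

Let $q=q(t)$, and suppose that $B_j(p)\ge B_j(q)$ for all $j<d$. The first identity gives $A_d(p)\ge A_d(q)$, so

$$B_d(p)\ge h(A_d(p))\ge h(A_d(q))=B_d(q).$$

By induction this holds for all $d<D$. The second identity now gives (8).

*Step 2: the upper bound.* The function $N$ is continuous because $h$ is. Applying (8) to $p=q(t')$ with $t'>t$ shows that $N$ is strictly increasing. Since $N(0)=0$ and $N(1)\ge1$, the root $t^*$ exists and is unique.

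Let $p$ be the profile of a square $P$-private channel. Lemma 7 with $\varphi(a,b)=(a-e^\epsilon b)_+$ gives $A_d(p)-e^\epsilon B_d(p)\le\delta$ for all $d<D$ and all $(\epsilon,\delta)\in P$. Since also $B_d(p)\ge0$, the profile is admissible. By (8) with $t=p_0$ we have $1\ge N(p_0)$, and so $p_0\le t^*$.

*Step 3: attainment.* Let $q=q(t^*)$, so that $|q|=1$. Since $h$ is nondecreasing and 1-Lipschitz, (6) gives $0\le q_{d+1}\le q_d$. Thus Lemma 8 applies.

As long as $q_d>0$,

$$\frac{q_{d+1}}{q_d}=\frac{h(A_d)-h(A_{d-1})}{A_d-A_{d-1}}.$$

These are the slopes of a convex function over consecutive intervals, so they are nondecreasing in $d$.

Fix $(\epsilon,\delta)\in P$. By this monotonicity, the set of $d<D$ with $q_d>e^\epsilon q_{d+1}$ is either empty or of the form $\{0,\dots,j\}$. In the first case the right side of (4) is zero. In the second case it equals

$$A_j-e^\epsilon B_j(q)=A_j-e^\epsilon h(A_j)\le\delta,$$

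by the definition of $h$. Hence $M^q$ is $P$-private, and $V(M^q)\ge t^*$. ∎

### A.2 Application to leakage (Section 5)

Throughout this subsection the graph is the Hamming graph, and $k=(v-1)u$. For $\alpha>1$, let $J$ be the geometric random variable with

$$\Pr[J=d]=\omega_d:=\theta^d/\alpha\qquad(d\ge0).$$

Then $\mathbb EJ=\alpha-1$ and $\Pr[J\ge j]=\theta^j$. It follows that $\mathbb E\ln J!=\sum_{j\ge1}\theta^j\ln j$, and hence

$$\sum_{d\ge0}\omega_d\ln\frac{\omega_d\,d!}{k^d}=\ln\big(C_\alpha k^{1-\alpha}\big).\tag{9}$$

Both theorems rest on the following upper bound and matching construction.

**Lemma 16.** *Let $\alpha=\alpha(u)$ be bounded away from $1$, with $\alpha=O(\ln u)$, and let $K=\lfloor u^{1/3}\rfloor$. If $p_0,\dots,p_K\in[0,1]$ and $\sum_{d<K}m_dp_d^\alpha p_{d+1}^{1-\alpha}\le Q<\infty$, then*

$$p_0\le(1+o(1))\,Q^{1-\theta^K}C_\alpha k^{1-\alpha},$$

*where the $o(1)$ does not depend on $p$ or $Q$.*

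*Proof.* We may assume $p_0>0$. Since $Q$ is finite, $p_1,\dots,p_K$ are then positive. Put $T_d=m_dp_d^\alpha p_{d+1}^{1-\alpha}$, so that

$$\omega_d\ln(T_d/m_d)=\theta^d\ln p_d-\theta^{d+1}\ln p_{d+1}.$$

Sum over $d<K$, use $p_K\le1$, and apply Jensen's inequality to $\sum_{d<K}\omega_d\ln(T_d/\omega_d)$. This gives

$$\ln p_0\le\sum_{d<K}\omega_d\ln\frac{T_d}{m_d}\le(1-\theta^K)\ln\frac Q{1-\theta^K}+\sum_{d<K}\omega_d\ln\frac{\omega_d}{m_d}.$$

We have $m_d=\frac{k^d}{d!}\prod_{j=1}^d(1-j/u)$, so $\ln m_d=\ln(k^d/d!)+O(K^2/u)$ for $d<K$. Up to $o(1)$, the last sum is therefore the part of (9) with $d<K$.

For $d\ge K$ we have $|\ln(\omega_dd!/k^d)|=O(d^2\ln u)$. Moreover,

$$\sum_{d\ge K}\omega_dd^2=\theta^K\,\mathbb E(K+J)^2=O(K^2\theta^K).$$

Since $\theta^K\le e^{-K/\alpha}$ decays faster than any power of $u$, the rest of (9) is $o(1)$, and so is $\ln(1-\theta^K)$. The claim follows. ∎

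**Lemma 17.** *Let $\alpha>1$ and $Q>0$. For $d\ge0$ define*

$$\lambda_d=\theta\exp\big(\mathbb E\ln(d+1+J)\big),\qquad\ell_d=\ln\frac k{\lambda_d},\qquad w_d=Q\,\omega_de^{-(\alpha-1)\ell_d}.$$

*Let $q_0=QC_\alpha k^{1-\alpha}$ and $q_{d+1}=q_d\min\{1,e^{-\ell_d}\}$ for $d<u$. Then:*

*(i) $\lambda_0^{\alpha-1}=\alpha C_\alpha$, and $\lambda_d\le d+\alpha$ for all $d$;*

*(ii) $\ell_{d-1}-\ell_d\ge1/(d+\alpha)$ for $d\ge1$;*

*(iii) $n_dq_d\le w_d$ for $d\le u$, and hence $m_dq_d\le w_d$ for $d<u$.*

*Proof.* We have $(\alpha-1)\,\mathbb E\ln(1+J)=\sum_{j\ge1}\theta^j\ln j$, which gives the identity in (i). The inequality in (i) is Jensen's.

For (ii), again by Jensen's inequality,

$$\ell_{d-1}-\ell_d=\mathbb E\ln\frac{d+1+J}{d+J}\ge\mathbb E\frac1{d+1+J}\ge\frac1{d+\alpha}.$$

For (iii), conditioning on whether $J=0$ gives

$$\mathbb E\ln(d+1+J)=\tfrac1\alpha\ln(d+1)+\theta\,\mathbb E\ln(d+2+J).$$

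Equivalently, $\lambda_d^\alpha=\theta(d+1)\lambda_{d+1}^{\alpha-1}$. Therefore

$$\frac{w_{d+1}}{w_d}=\theta\Big(\frac{\lambda_{d+1}}{\lambda_d}\Big)^{\alpha-1}=\frac{\lambda_d}{d+1}.$$

By (i), $w_0=q_0$, so $w_d=q_0\lambda_0\cdots\lambda_{d-1}/d!$. Now multiply the inequalities $n_d\le k^d/d!$ and $q_d\le q_0\lambda_0\cdots\lambda_{d-1}/k^d$. ∎

**Proof of Theorem 12.** Put $R=e^{(\alpha-1)\rho}>1$.

*Upper bound.* Let $p$ be the profile of a square $(\alpha,\rho)$-Rényi private channel, and define $K$ and $T_d$ as in Lemma 16. Put $A=\sum_{d<K}m_dp_d$ and $B=\sum_{d<K}m_dp_{d+1}$. By (3),

$$B=\sum_{d<K}\frac{d+1}k\,n_{d+1}p_{d+1}\le\frac Kk.$$

Subadditivity and Lemma 7 give $A^\alpha B^{1-\alpha}\le\sum_{d<K}T_d\le R$. Hence $A\le R^{1/\alpha}(K/k)^\theta=o(1)$.

The function $\varphi(a,b)=a^\alpha b^{1-\alpha}-\alpha a+(\alpha-1)b$ is convex and homogeneous. It is nonnegative because $x^\alpha\ge1+\alpha(x-1)$ for $x\ge0$. Its sum over the entries of two adjacent rows is at most $R-1$. Lemma 7 therefore gives

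$$\sum_{d<K}T_d\le R-1+\alpha A\le R-1+o(1).$$

Lemma 16 now yields $p_0\le(1+o(1))(R-1)C_\alpha k^{1-\alpha}$, uniformly over the channels.

*Lower bound.* Take the sequence $q$ of Lemma 17 with $Q=R-1$. It is nonincreasing, and by (i) and (iii),

$$|q|\le Qk^{1-\alpha}\,\mathbb E(J+\alpha)^{\alpha-1}.$$

This is at most $1$ for large $u$, so Lemma 8 applies. Whenever $q_d>q_{d+1}$, their ratio is $e^{\ell_d}$. The right side of (5) is thus at most

$$1+\sum_{d\ge0}w_de^{(\alpha-1)\ell_d}=1+Q=R.$$

So $M^q$ is $(\alpha,\rho)$-Rényi private, and $V(M^q)\ge q_0=(R-1)C_\alpha k^{1-\alpha}$. ∎

**Proof of Theorem 13.** We have $\ln k=\mu^2s+\ln s$, so $s\sim\mu^{-2}\ln u$. Take $u$ large, and put

$$\alpha=s+\tfrac12,\qquad R=e^{\alpha(\alpha-1)\mu^2/2}=e^{\mu^2(s^2-1/4)/2}.$$

We first evaluate $RC_\alpha k^{1-\alpha}$, and then show that $V^*$ is within a constant factor of it. Since Gaussian privacy implies concentrated privacy, it suffices to prove the upper bound for concentrated privacy and the lower bound for Gaussian privacy.

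*Step 1: the value of $RC_\alpha k^{1-\alpha}$.* Let $\eta=-\ln\theta$, so that $1/\eta=s+O(1/s)$. For $F(x)=e^{-\eta x}\ln x$ we have

$$F''(x)=e^{-\eta x}\Big(\eta^2\ln x-\frac{2\eta}x-\frac1{x^2}\Big),\qquad\int_1^\infty|F''|\le4.$$

Also $F(1)=0$ and $\int_0^1|F|\le1$. The trapezoidal rule therefore gives

$$\sum_{j\ge1}\theta^j\ln j=\int_0^\infty F+O(1)=\frac{\ln(1/\eta)-\gamma_{\rm Eu}}\eta+O(1).$$

Since $e^{-1}\le\theta^{\alpha-1}\le1$, we obtain

$$\ln(\alpha C_\alpha)=s\ln s-\gamma_{\rm Eu}s+O(1).\tag{10}$$

Consequently,

$$\begin{aligned}-\ln\big(RC_\alpha k^{1-\alpha}\big)&=\Big(s-\frac12\Big)(\mu^2s+\ln s)-\frac{\mu^2s^2}2-s\ln s+\gamma_{\rm Eu}s+\ln s+O(1)\\&=\frac{\mu^2s^2}2+\Big(\gamma_{\rm Eu}-\frac{\mu^2}2\Big)s+\frac12\ln s+O(1).\end{aligned}$$

*Step 2: the upper bound.* Under $(\mu^2/2)$-concentrated privacy, Lemma 7 shows that every profile satisfies $\sum_dm_dp_d^\alpha p_{d+1}^{1-\alpha}\le R$. Since $R\ge1$, Lemma 16 gives $V^*\le(1+o(1))RC_\alpha k^{1-\alpha}$.

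*Step 3: the lower bound.* Apply Lemma 17 with $Q=\xi R$, for a constant $\xi>0$ chosen below. By part (ii), the intervals

$$I_d=\Big[\ell_d,\ \ell_d+\frac1{d+\alpha}\Big)\qquad(d\ge0)$$

are pairwise disjoint. We shall show that the Gaussian variable $L$ of (2) satisfies

$$w_d\le\Pr[L\in I_d]\qquad\text{for all }d\ge0.\tag{11}$$

By (10) and part (i), $\ln\lambda_0=\ln s+O(1)$, so $\ell_0=\mu^2s+O(1)$. Writing $y=d/\alpha$, parts (i) and (ii) also give

$$0\le\ell_0-\ell_d\le\ln\frac{d+\alpha}{\lambda_0}=\ln(1+y)+O(1).$$

Hence there is a constant $C$, independent of $u$, $d$ and $\xi$, such that $|\ell-\mu^2s|\le C+\ln(1+y)$ for all $\ell\in I_d$.

Completing the square shows that the density of $L$ at $\ell$ is

$$R\,e^{-(\alpha-1)\ell}\,\frac1{\mu\sqrt{2\pi}}\exp\Big(-\frac{(\ell-\mu^2s)^2}{2\mu^2}\Big).$$

The interval $I_d$ has length $1/(\alpha(1+y))$, and on it $e^{-(\alpha-1)\ell}\ge e^{-1}e^{-(\alpha-1)\ell_d}$. Therefore

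$$\Pr[L\in I_d]\ge\frac R\alpha\,e^{-(\alpha-1)\ell_d}\,g(y),\qquad g(y)=\frac{\exp\big(-(C+\ln(1+y))^2/(2\mu^2)\big)}{e\mu\sqrt{2\pi}\,(1+y)}.$$

On the other hand, $\theta^d\le e^{-y}$ gives

$$w_d\le\frac R\alpha\,e^{-(\alpha-1)\ell_d}\,\xi e^{-y}.$$

The function $e^yg(y)$ is positive and continuous on $[0,\infty)$, and tends to infinity. So $\xi=\inf_{y\ge0}e^yg(y)$ is a positive constant independent of $u$, and with this choice (11) holds.

By (11), part (iii) and disjointness, $|q|\le1$, so Lemma 8 applies. Fix $\epsilon\ge0$. We have

$$(q_d-e^\epsilon q_{d+1})_+=q_d(1-e^{\epsilon-\ell_d})_+,$$

where both sides vanish if $\ell_d\le0$. Since $(1-e^{\epsilon-\ell})_+$ is nondecreasing in $\ell$, the right side of (4) is at most

$$\sum_{d\ge0}\Pr[L\in I_d]\,(1-e^{\epsilon-\ell_d})_+\le\mathbb E(1-e^{\epsilon-L})_+=\delta_\mu(\epsilon).$$

Thus $M^q$ is $\mu$-Gaussian private, and $V(M^q)\ge q_0=\xi RC_\alpha k^{1-\alpha}$. ∎

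**Proof of Remark 14.** Keep the notation of the last proof, and put $a=\alpha-1$. The mechanism has vulnerability $\mathbb E\gamma_\epsilon$.

For fixed $\epsilon$, the channel $\gamma_\epsilon e^{-\epsilon d(x,z)}$ reports any given record correctly with probability $e^\epsilon/(v-1+e^\epsilon)\ge1/v$. On that event, the likelihood ratio against a change of that record is $e^\epsilon$. Since $\epsilon$ is announced, the Rényi constraint of order $\alpha$ gives $\mathbb Ee^{a\epsilon}\le vR$.

Put $\lambda=ke^{-\epsilon}$, so that $\gamma_\epsilon=(1+\lambda/u)^{-u}$. The function $\lambda^a(1+\lambda/u)^{-u}$ is largest at $\lambda=au/(u-a)$. As $a^2=o(u)$,

$$\gamma_\epsilon e^{-a\epsilon}\le k^{-a}a^a(1-a/u)^{u-a}=O\big(k^{-a}(a/e)^a\big).$$

Hence $\mathbb E\gamma_\epsilon=O\big(Rk^{-a}(a/e)^a\big)$. Dividing by $V^*\ge\xi RC_\alpha k^{-a}$ and using (10) bounds the ratio by $\exp\big(-(1-\gamma_{\rm Eu})s+O(\ln s)\big)$. The claim follows from $s\sim\mu^{-2}\ln u$. ∎

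### A.3 Application to utility (Section 6)

**Proof of Theorem 15.** Composing the channel with the guessing rule gives a square $(\epsilon,\delta)$-private channel. If $p$ is its profile, the success probability is $\sum_{d\le r}n_dp_d$.

For $0\le j\le D$, let $E^{(j)}$ be the profile $E^{(j)}_d=e^{-\epsilon d}\,\mathbf 1[d\le j]/W_j$. Its success probability is $\Gamma_j=\min\{1,W_r/W_j\}$, and $\Gamma_j\ge\Gamma_D=\beta$.

Put $p_{D+1}=0$ and $y_j=W_je^{\epsilon j}(p_j-e^\epsilon p_{j+1})$. Telescoping gives $p=\sum_jy_jE^{(j)}$, and hence $\sum_jy_j=1$. Lemma 7 gives $\sum_{j<D}\delta_j(y_j)_+\le\delta$. Therefore

$$\sum_{d\le r}n_dp_d-\beta=\sum_{j<D}y_j(\Gamma_j-\beta)\le\delta\max_{j<D}\frac{\Gamma_j-\beta}{\delta_j}.$$

From the definitions,

$$\frac{\Gamma_j-\beta}{\delta_j}=\begin{cases}(1-\beta)\displaystyle\sum_{i=0}^je^{\epsilon i}\,\frac{n_{j-i}}{m_j}&\text{if }j\le r,\\[3mm]\beta\displaystyle\sum_{i=1}^{D-j}e^{-\epsilon i}\,\frac{n_{j+i}}{m_j}&\text{if }j\ge r.\end{cases}$$

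By (3),

$$\frac{n_{j-i}}{m_j}=k\,\frac{c_{j-i+1}\cdots c_j}{b_{j-i}\cdots b_j},\qquad\frac{n_{j+i}}{m_j}=k\,\frac{b_{j+1}\cdots b_{j+i-1}}{c_{j+1}\cdots c_{j+i}}.$$

For fixed $i$, the first ratio is nondecreasing in $j$ and the second is nonincreasing. As $j$ grows, the first sum also gains terms and the second loses terms. The maximum is therefore at $j=r$, where it equals $(1-\beta)/\delta_r$. This proves the upper bound.

For attainment, let $\tau=\min\{1,\delta/\delta_r\}$ and $q=\tau E^{(r)}+(1-\tau)E^{(D)}$. This sequence is nonincreasing, with $|q|=1$, and the right side of (4) equals $\tau\delta_r\le\delta$. So $M^q$ is $(\epsilon,\delta)$-private, and its success probability is $\beta+(1-\beta)\tau$. ∎
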